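# Extreme Inequalities with Linearly Many Slopes for Group Problems from Approximate Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the number of slopes of a continuous piecewise linear extreme inequality for the infinite group problem can grow with the common denominator $K$ of its breakpoints and right-hand side. There are never more than $K/4+4$ slopes. For right-hand side $r_0/K$ with $44\le r_0<K$, we show that the $\mathrm{CPL}_n$ functions of approximate lifting include extreme inequalities with at least $(K-r_0)/6-O(K^{3/4})$ slopes. For every $1\le r_0<K$, we obtain extreme inequalities with at least $K/12-O(K^{3/4})$ slopes. The smallest denominator that allows $k$ or more slopes therefore lies between $4k-16$ and $(6+o(1))k$, whereas the known construction for arbitrary $k$ has exponential denominators. For the finite group problem, we give a lower bound on the face dimension of every $\mathrm{CPL}_n$-extreme inequality with integer interval lengths, and we show that it is attained for every $n$.

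## 1 Introduction

Group relaxations are a standard source of cutting planes for integer programs without special structure. The *finite group problem* of Gomory [9] reads one constraint modulo an integer $K$. The *infinite group problem* of Gomory and Johnson [10, 11] allows arbitrary real coefficients. Every nontrivial facet of the finite problem can be interpolated to a minimal inequality for the infinite problem, but the interpolation need not be extreme.

The complexity of such an inequality is usually measured by its number of slopes. Continuous minimal inequalities with two slopes are always extreme [10], and a three-slope extreme family appears in [11]. Richard, Li and Miller [14] introduced the $\mathrm{CPL}_n$ lifting functions as a systematic source of further examples. Miller, Li and Richard [13] analyzed the case $n=3$ with two intervals of equal length. They found a four-slope family of facets for the finite problem and three-slope extreme families for the infinite problem. They also bounded the face dimensions of all eighteen of their classes, and they proposed the study of large $n$.

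Later work raised the number of slopes for the infinite problem. Chen [7] reached four and Hildebrand reached five; see [4]. Köppe and Zhou [12] prescribed additive relations and searched the resulting polytopes by computer, reaching 28 slopes with denominator $K=778$. Basu, Conforti, Di Summa and Paat [2] constructed an extreme inequality with $k$ slopes for every $k\ge 2$. Its breakpoints require a denominator of at least $8^{k-2}$. To our knowledge, the best general lower bound on the number of slopes at denominator $K$ has therefore been of order $\log K$. The symmetry of minimal inequalities gives the upper bound $\lfloor K/2\rfloor+1$.

We show that the true order is linear and that $\mathrm{CPL}_n$ functions attain it. Section 2 collects the tools. In Section 3, we construct $\mathrm{CPL}_n$-extreme functions with many slopes. In Section 4, we derive our bounds, first for the finite problem and then for the infinite problem. Section 5 lists the questions that remain.

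The paper makes three contributions. First, for $r_0\ge44$ we construct extreme inequalities with at least $(K-r_0)/6-O(K^{3/4})$ slopes (Theorem 11), and for all $r_0$ with at least $K/12-O(K^{3/4})$ slopes (Corollary 13). Second, we prove an upper bound of $K/4+4$ (Theorem 10). Hence the maximum over $r_0$ is known asymptotically within a factor $3/2$, and it is at most about half of the maximum for finite groups of odd order. Third, we extend the face dimension analysis of [13] to all $n$, for integer interval lengths, with a bound that is tight (Theorem 9).

## 2 $\mathrm{CPL}_n$ functions and group problems

Throughout, $K$ and $r_0$ are integers with $1\le r_0<K$, and $N=K-r_0$. We write $x^+=\max\{x,0\}$. All constants in $O(\cdot)$ are absolute. The master cyclic group polyhedron is

$$P(C_{K,r_0})=\operatorname{conv}\Big\{x\in\mathbb Z_+^{K-1}\ \Big|\ \sum_{u=1}^{K-1}ux_u\equiv r_0 \pmod K\Big\}.$$

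We scale the infinite group problem so that its group is $\mathbb R/K\mathbb Z$ and its right-hand side is $r_0$. Breakpoints with denominator $K$ then become integers. A nonnegative function $f$ is *valid* if $\sum_i f(u_i)\ge1$ for every finite sequence $(u_i)$ with sum $r_0$. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two different valid functions.

Consider the conditions

$$f(0)=0,\qquad f(x)+f(y)\ge f(x+y),\qquad f(x)+f(r_0-x)=1. \tag{1}$$

Let $\Pi(K,r_0)$ be the set of their solutions on $\mathbb Z/K\mathbb Z$. It is a polytope, since $Kf(x)\ge f(0)$ gives $0\le f\le1$. We identify each of its elements with its piecewise linear interpolation.

An *additive relation* of $f$ is an equality $f(x)+f(y)=f(x+y)$. Under the last condition of (1), subadditivity means that $f(x)+f(y)+f(y')\ge1$ whenever $x+y+y'\equiv r_0$. We call such a triple *tight* if equality holds.

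**Theorem 1** ([9, 10]; see also [4])

1. *The nontrivial facets of $P(C_{K,r_0})$ are defined by the inequalities $\sum_u f(u)x_u\ge1$, where $f$ is a vertex of $\Pi(K,r_0)$.*
2. *A nonnegative function on $\mathbb R/K\mathbb Z$ is minimal if and only if it satisfies (1). For a continuous piecewise linear function with breakpoints in $\frac1d\mathbb Z$, where $d$ is a positive integer, it suffices to check (1) on $\frac1d\mathbb Z$.*
3. *Extreme functions are minimal. If a minimal function $f$ is the average of two valid functions, then both are minimal and satisfy all additive relations of $f$.* □

Let $z_1,\dots,z_n>0$ have sum $N/2$, and divide $[r_0,K]$ into consecutive intervals of lengths $z_1,\dots,z_n,z_n,\dots,z_1$. Through the formula $f(u)=(u-K\phi(u))/r_0$, the superadditive lifting functions $\phi$ of [13, 14] correspond to the following functions $f$. We work with $f$ directly.

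**Definition 2** *A $\mathrm{CPL}_n$ function is a continuous minimal function that is affine on $[0,r_0]$ and on each of the above intervals. It is $\mathrm{CPL}_n$-extreme if it is an extreme point of the set of such functions with the same $K$, $r_0$ and $z$.* □

In particular, a vertex of $\Pi(K,r_0)$ that is linear on $[0,r_0]$ is $\mathrm{CPL}_n$-extreme for $n=\lceil N/2\rceil$ and $z_1=\dots=z_{n-1}=1$. This extends the restriction $z_1=z_2$ of [13].

We call $[i,i+1]$ *cell* $i$. Its *mirror* is cell $r_0-1-i$. By (1), a cell and its mirror have the same slope.

**Definition 3** *Let $f\in\Pi(K,r_0)$, $x,y\in\mathbb Z$ and $\delta=\pm1$. We call $(x,y,\delta)$ an additive triangle if $f$ is additive at $(x,y)$, $(x+\delta,y)$ and $(x,y+\delta)$. Its cells are those with endpoints $\{x,x+\delta\}$, $\{y,y+\delta\}$ and $\{x+y,x+y+\delta\}$. A cell is covered if it or its mirror is a cell of an additive triangle.* □

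The three cells of an additive triangle have the same slope. The next lemma belongs to the theory of Basu, Hildebrand and Köppe [3, 4]. We prove the form that we need.

**Lemma 4** *Let $f\in\Pi(K,r_0)$.*

1. *If $f$ is a vertex and all cells are covered, then every bounded function on $\mathbb R/K\mathbb Z$ that satisfies the additive relations of $f$ is a multiple of $f$. In particular, $f$ is extreme.*
2. *If $f$ is extreme, then each of its slopes is the slope of a covered cell.*

**Proof** The slack $f(x)+f(y)-f(x+y)$ is nonnegative. It is affine on each triangle cut out by the lines on which $x$, $y$ or $x+y$ is an integer.

1\. Let $\eta$ be such a bounded function and let $(x,y,\delta)$ be an additive triangle. Then $\eta$ is additive at $(x+\delta\alpha,y+\delta\beta)$ whenever $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Hence the three increments
$$\eta(x+\delta\alpha)-\eta(x),\qquad \eta(y+\delta\alpha)-\eta(y),\qquad \eta(x+y+\delta\alpha)-\eta(x+y)$$
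equal one function $\zeta(\alpha)$, and $\zeta(\alpha)+\zeta(\beta)=\zeta(\alpha+\beta)$. A bounded solution of this equation is linear on $[0,1]$, by the Interval Lemma [3, Lemma 1.7].

Since $\eta(u)+\eta(r_0-u)=\eta(r_0)$, it follows that $\eta$ is affine on every cell. The functions $f\pm\epsilon(\eta-\eta(r_0)f)$ belong to $\Pi(K,r_0)$ for small $\epsilon$, so $\eta=\eta(r_0)f$. Extremality follows from Theorem 1.

2\. Suppose that no covered cell has slope $s$. On the cells of slope $s$, let $\eta(u)$ be $0$, $1$ or $-1$ when $u\equiv0$, $\frac13$ or $\frac23\pmod 1$, respectively. Let $\eta=0$ on the rest of $\frac13\mathbb Z$.

Consider an additive relation of $f$ at $x,y\in\frac13\mathbb Z$. If none of $x,y,x+y$ is an integer, then $(x,y)$ is interior to an additive triangle, and $\eta$ vanishes at all three points. If exactly one is an integer, the slack vanishes along an edge. The other two points then lie in cells of equal slope, and $\eta(x)+\eta(y)=\eta(x+y)$. If all three are integers, this equality is trivial. Thus $f\pm\epsilon\eta$ interpolate to minimal functions for small $\epsilon$, and $f$ is not extreme. □

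## 3 $\mathrm{CPL}_n$-extreme functions with many slopes

The simplest way to cover a cell is to impose $f(2x)=2f(x)$ on it. Convexity then prevents unwanted additive relations between different cells, much as it prevents arithmetic progressions in Behrend's construction [6]. The difficulty is that a strictly convex arc has many free parameters, and its slopes can merge when we pass to a vertex.

We therefore use many arcs, arranged as the rows of an array. Relations between neighboring rows make a large number of gaps between slopes equal to one quantity $\lambda$. It then suffices to find a vertex with $\lambda>0$.

### 3.1 A convex array

Let $Q(j)=j(j+1)/2$. Fix integers $m\ge4$ and $v\ge1$, and put $B=Q(m+1)+1$ and $w=v+B$. An *array* $\Gamma$ has real entries $\Gamma_j(i)$, with rows $j=0,\dots,m$ and columns $i=-w,\dots,w$. We write

$$\hat\Gamma_k(y)=\Gamma_k(\lfloor y/2\rfloor)+\Gamma_k(\lceil y/2\rceil),\qquad \lambda(\Gamma)=\Gamma_0(v)-2\Gamma_1(v)+\Gamma_2(v),$$

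and consider the inequalities

$$\Gamma_j(i)+\Gamma_{j'}(i')\ge\hat\Gamma_k(i+i')\qquad\text{for all } i,i' \text{ and all } j+j'=2k. \tag{2}$$

Let $\chi(i)\in\{0,1\}$ be the parity of $i+v$, and let $q_j=j/(j+2)$. Define $G_j(i)=P(i)+h_j(i)$, where

$$P(i)=B\sum_{l=-v}^{v}\big(|i-l|-w\big),\qquad
h_j(i)=\begin{cases}Q(j+\chi(i)), & |i|\le v,\\ q_j\,(Q(j+1)-t)^+, & |i|=v+t,\ \ 0\le t\le B.\end{cases}$$

The two formulas for $h_j$ agree at $i=\pm v$, because $q_jQ(j+1)=Q(j)$. We have $0\le h_j<B$, $G_j(\pm w)=0$ and $\lambda(G)=1$.

**Proposition 5** *The array $G$ satisfies (2).*

**Proof** Assume that $i\le i'$. Each term of $P$ is convex, so it contributes a nonnegative slack to (2). If $i<l<i'$ for some integer $l\in[-v,v]$, that term contributes $2B\min\{l-i,i'-l\}\ge2B$. This exceeds $\hat h_k(i+i')$, and (2) follows.

Otherwise $P$ is affine on $[i,i']$, and it remains to prove (2) for $h$. There are two cases.

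*Case 1: $-v\le i\le i'\le v$ and $i'\le i+1$.* If $i=i'$, then (2) follows from the convexity of $Q$. If $i'=i+1$, the left side is a sum of two values of $Q$ at integers with sum $2k+1$. By convexity it is at least $Q(k)+Q(k+1)$, which is the right side.

*Case 2: $i,i'\ge v$ or $i,i'\le-v$.* Write $|i|=v+t$ and $|i'|=v+t'$. The right side equals $q_k(2Q(k+1)-t-t')^+$. Since the left side is nonnegative, it suffices to prove

$$\big(h_j(i)+q_kt\big)+\big(h_{j'}(i')+q_kt'\big)\ge2Q(k). \tag{3}$$

This inequality is symmetric in its two terms, so let $j=k-d$ and $j'=k+d$ with $d\ge0$. For any row $l$ and any $t\in[0,B]$, we have $h_l(v+t)+q_kt\ge\min\{q_l,q_k\}\,Q(l+1)$. Hence the two terms of (3) are at least
$$Q(k-d)\ge Q(k)-dk\qquad\text{and}\qquad q_kQ(k+d+1)\ge q_k\big(Q(k+1)+d(k+2)\big)=Q(k)+dk.$$
Adding these bounds proves (3). □

**Proposition 6** *Let $\Gamma$ satisfy (2), with equality wherever $G$ has equality, and let $\lambda(\Gamma)>0$. Then the differences $d_j(i)=\Gamma_j(i+1)-\Gamma_j(i)$ take at least $2v(m-3)$ distinct values.*

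**Proof** The array $G$, and hence $\Gamma$, has equality in (2) in the following situations. In (b)–(d), $1\le k\le m-1$.

- (a) $j=j'=k$, and $i-v$ and $i'-v$ both lie in $[0,Q(k+1)]$ or both lie in $[Q(k+1),B]$.
- (b) $\{j,j'\}=\{k-1,k+1\}$ and $i,i'\in\{w-1,w\}$.
- (c) $(j,i)=(k-1,v)$ and $(j',i')=(k+1,\,v+Q(k+2))$.
- (d) $(j,j')=(k+1,k-1)$, and $i,i'\in[-v,v]$ are adjacent with $\chi(i)=0$.

Indeed, $P$ is affine between $i$ and $i'$ in each situation. In (a), so is $h_k$. In (b), all the values of $h$ vanish. In (c), $h$ contributes $Q(k-1)$ to both sides. In (d), it contributes $Q(k)+Q(k+1)$ to both sides.

By (b), $\Gamma_j(w)$ is affine in $j$ and $d_j(w-1)$ does not depend on $j$. Subtracting an affine function of $(i,j)$ from $\Gamma$ changes neither the hypotheses nor the conclusion. We may therefore assume that $\Gamma$ vanishes in columns $w-1$ and $w$. Put $R_j=\Gamma_j(v)$. By (a),
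$$\Gamma_j(v+t)=R_j\Big(1-\frac{t}{Q(j+1)}\Big)^+\qquad(0\le t\le B).$$
Relation (c) now reads
$$R_{k-1}=R_k\Big(2-\frac{Q(k+2)}{Q(k+1)}\Big)=\frac{k-1}{k+1}\,R_k .$$
Thus $R_k=\lambda Q(k)$ for $0\le k\le m-1$, where $\lambda=R_1=\lambda(\Gamma)$.

Let $Y_k(i)=\Gamma_k(i)-\Gamma_{k-1}(i)$. Relation (d) says that $Y_{k+1}(i)=Y_k(i')$ for adjacent columns in $[-v,v]$ with $\chi(i)=0$. For $1\le k\le m-2$, we have $Y_{k+1}(v)=\lambda(k+1)$, and (d) carries this value through all the columns from $v$ to $-v$. We obtain
$$Y_k(i)=\lambda\,(k+\chi(i))\qquad(2\le k\le m-2,\ |i|\le v).$$

Now $d_k(i)-d_{k-1}(i)=Y_k(i+1)-Y_k(i)$. For $-v\le i<v$, the numbers $d_1(i),\dots,d_{m-2}(i)$ therefore form an arithmetic progression. Its difference is $\lambda$ if $\chi(i)=0$ and $-\lambda$ if $\chi(i)=1$.

List each progression in increasing order, and concatenate the lists for $i=-v,\dots,v-1$. Each list ends in the row in which the next one begins. Moreover, $d_j(i)\le d_j(i+1)$, by (2) with $j=j'$. The whole sequence is thus nondecreasing, and it has at least $2v(m-3)$ strict increases. □

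### 3.2 A subadditive function containing the array

In this subsection, $N$ is sufficiently large and intervals consist of integers. Choose $a\in\{4,5,6,7\}$ so that $D=3a+1$ is congruent to $N$ modulo 4. Let $m=\lfloor N^{1/4}\rfloor$ and write
$$N=(2m+3)M+e,\qquad 4\mid M,\qquad 0\le e<4(2m+3).$$
Let $w$ be the largest integer such that $w\equiv a\pmod2$ and

$$3w\le M/2-e-20. \tag{4}$$

We use the array of Section 3.1 with $v=w-B=M/6-O(m^2)$. Then $v\ge1$ and

$$2v(m-3)=N/6-O(N/m+m^3)=N/6-O(N^{3/4}). \tag{5}$$

Put $c_j=(j+\frac12)M$. For $j=0,\dots,m$, Table 1 defines four intervals, which we call *plateaus*.

| Plateau | Center | Half-length | Level |
|---|---|---|---|
| $A_j$ | $c_j$ | $w$ | $a$ |
| $T_j$ | $2c_j$ | $2w$ | $2a$ |
| $N-A_j$ | $(2m+\frac52-j)M+e$ | $w$ | $D-a$ |
| $N-T_j$ | $(2m+2-2j)M+e$ | $2w$ | $D-2a=a+1$ |

Table 1: The plateaus and their levels

Apart from the shift $e$, the centers are distinct multiples of $M/2$. The short plateaus are at odd multiples and the long ones at even multiples. By (4), the plateaus are at distance at least 20 from each other and from $0$ and $N$. Every endpoint of a plateau has the parity of its level.

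We join the plateaus by steps $\pm1$, in the spirit of the two-slope fill-in of [5, 10]. Choose $b:[0,N]\to\mathbb Z$ with steps $\pm1$ such that

- $b(t)=t$ for $t\le a+2$,
- $a+2\le b(t)\le2a-1$ for $a+2\le t\le N-a-2$,
- $b(t)+b(N-t)=D$ for all $t$.

Such a function exists. The band $[a+2,2a-1]$ is symmetric about $D/2$ and has at least two levels, and $\lfloor N/2\rfloor\equiv\lfloor D/2\rfloor\pmod2$. We can therefore reach level $\lfloor D/2\rfloor$ at $\lfloor N/2\rfloor$ and then reflect.

If $t$ is at distance $d\le8$ from a plateau of level $\ell$, let $g_0(t)$ be the median of $\ell-d$, $b(t)$ and $\ell+d$. Elsewhere let $g_0(t)=b(t)$. Near a plateau we have $|b(t)-\ell|\le a-1\le6$, so $g_0(t)=b(t)$ once $d\ge6$. At the endpoints of a plateau and outside it, all three arguments of the median have the parity of $t$. Hence $g_0$ equals the level on each plateau, has steps $\pm1$ on all other cells, and satisfies $g_0(t)+g_0(N-t)=D$.

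For $t\ge a+2$, we have $g_0(t)\ge a$. In this range, the value $a$ occurs only on the sets $A_j$. The value $a+1$ occurs only on the sets $N-T_j$ and at distance one from the sets $A_j$.

We now insert the array. Define
$$p(c_j+i)=G_j(i)\ \text{ on } A_j,\qquad p(2c_j+y)=\hat G_j(y)\ \text{ on } T_j,\qquad p(N-t)=-p(t),$$
and let $p=0$ off the plateaus. Note that $p$ also vanishes at the endpoints of the plateaus. Let $g=g_0+\epsilon p$, where $\epsilon>0$ is so small that $|\epsilon p|<\frac13$. Then
$$0\le g\le D,\qquad |g(t+1)-g(t)|\le1,\qquad g(t)+g(N-t)=D.$$

**Proposition 7** *We have $g(x)+g(y)\ge g(x+y)$ for all integers $x,y\ge0$ with $x+y\le N$.*

**Proof** We must show that $g(x)+g(y)+g(y')\ge D$ whenever $x,y,y'\ge0$ and $x+y+y'=N$. If one of the three points, say $x$, is at most $a+1$, then $g(x)=x\ge g(x+y)-g(y)$, as required. If $g_0(x)+g_0(y)+g_0(y')\ge D+1$, the claim follows from $|\epsilon p|<\frac13$.

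In the remaining case, the three values of $g_0$ are at least $a$ and have sum at most $3a+1$. After renaming, $x=c_j+i\in A_j$, $y=c_{j'}+i'\in A_{j'}$ and $g_0(y')\le a+1$.

Suppose that $y'$ is within distance one of some $A_l$. Then $x+y+y'$ is within $3w+1$ of an odd multiple of $M/2$. This contradicts (4), because $N\equiv e\pmod M$.

Therefore $y'\in N-T_k$ for some $k$, that is, $x+y\in T_k$. This gives $|j+j'-2k|\,M\le4w<M$, so $j+j'=2k$. By Proposition 5,
$$g(x)+g(y)-g(x+y)=\epsilon\big(G_j(i)+G_{j'}(i')-\hat G_k(i+i')\big)\ge0. \qquad\square$$

### 3.3 Passing to an extreme point

**Theorem 8** *Let $r_0\ge44$ and let $N=K-r_0$ be sufficiently large. Then $\Pi(K,r_0)$ has a vertex that is linear on $[0,r_0]$, has all cells covered, and has at least $N/6-O(N^{3/4})$ slopes.*

**Proof** Define $\Psi:\mathbb Z\to\mathbb R$ by
$$\Psi(t)=\frac{t+g(t)}{N+D}\ \ (0\le t\le N),\qquad \Psi(t)=1\ \ (N\le t\le K),\qquad \Psi(t+K)=\Psi(t)+1 .$$
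This function is nondecreasing. We claim that it is subadditive. It suffices to consider $s,t\in[0,K]$. If $s\ge N$, then $\Psi(s+t)\le\Psi(K+t)=\Psi(s)+\Psi(t)$, and the case $t\ge N$ is the same. For $s,t\le N$, there are three cases.

- If $s+t\le N$, we apply Proposition 7.
- If $N\le s+t\le K$, then $\Psi(s)+\Psi(t)\ge\Psi(s)+\Psi(N-s)=1$.
- If $s+t>K$, the claim reads $g(s)+g(t)+r_0\ge D+g(s+t-K)$. This holds because $r_0\ge44\ge2D$.

Define $f(-t)=(K\Psi(t)-t)/r_0$. This function is $K$-periodic and subadditive, and $f(u)=u/r_0$ on $[0,r_0]$. It also satisfies $f(-t)+f(-(N-t))=1$ for $0\le t\le N$. Hence $f\in\Pi(K,r_0)$. Moreover, $f$ is additive at $(-s,-t)$ exactly when $\Psi$ is additive at $(s,t)$.

Next we show that all cells are covered. We use the coordinate $t$, in which the mirror map is $t\mapsto N-t$.

- If $g$ has step $+1$ on $[t,t+1]$, then $\Psi(t+1)=\Psi(t)+\Psi(1)$. So $(t,0,1)$ is an additive triangle.
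- If $g$ has step $-1$ on $[t,t+1]$, or if $N\le t<K$, then $\Psi(t+1)=\Psi(t)$. Since $\Psi(-1)=0$, the triangle $(t+1,0,-1)$ is additive.
- If $t,t+1\in A_j$, then $(t,t,1)$ and $(t+1,t+1,-1)$ are additive by the definition of $p$. These triangles cover all cells of $A_j$ and $T_j$, and hence those of $N-A_j$ and $N-T_j$.

Let $F$ be the smallest face of $\Pi(K,r_0)$ that contains $f$. Every $f'\in F$ satisfies the additive relations of $f$. Thus $f'$ is linear on $[0,r_0]$ and has all cells covered.

Associate with $f'$ the array $\Gamma_j(i)=f'(-c_j-i)$. The additive relations give $f'(-2c_k-y)=\hat\Gamma_k(y)$ for $|y|\le 2w$. By subadditivity, $\Gamma$ satisfies (2), and it has equality wherever $G$ does.

For $f'=f$, the array is a positive multiple of $G$ plus an affine function of $(i,j)$, so $\lambda(\Gamma)>0$. Since $\lambda(\Gamma)$ is linear in $f'$, it is positive at some vertex of $F$. Proposition 6 and (5) show that this vertex has the required number of slopes. □

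The proof is constructive: any vertex that maximizes $\lambda$ over the explicitly described face $F$ has the stated properties.

## 4 Bounds for finite and infinite group problems

### 4.1 Slopes and face dimensions for the finite group problem

For the finite problem, the number of slopes is easy to maximize when $K$ is odd. Let $K=2n+1$ and $r_0=1$, and define

$$f_n(2t)=\frac{t}{n+1},\qquad f_n(2t+1)=1-\frac tn\qquad(0\le t\le n). \tag{6}$$

Then $f_n(u)=\gamma(nu)$ for integer $u$, where $\gamma$ is the Gomory mixed integer cut with right-hand side $n$. Thus $f_n$ is a $k$-cut [8]. It is a vertex of $\Pi(2n+1,1)$, because multiplication by $n$ is an automorphism of the group [9].

The slope of $f_n$ on cell $2t$ is $1-t/n-t/(n+1)$. So $f_n$ has $n+1$ slopes, each of which occurs only on one cell $i$ and its mirror $-i$. This is the largest number that (1) allows. For $n=2$ and $n=3$, we recover the two isolated facets in cases 13 and 4 of [13, Theorem 18].

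These functions turn out to be the worst case for face dimension.

**Theorem 9** *Let $z_1,\dots,z_n$ be positive integers with sum $N/2$. Every $\mathrm{CPL}_n$-extreme function induces a face of $P(C_{K,r_0})$ of dimension at least*
$$K-2-\sum_{i=2}^n(z_i-1)=\frac{K+r_0}{2}+z_1+n-3 .$$
*For all $n\ge1$ and $z_1\ge1$, equality holds for $f(u)=f_n(u/z_1)$, with $K=(2n+1)z_1$ and $r_0=z_1=\dots=z_n$.*

**Proof** Let $V$ be the space of functions $\eta$ on $\mathbb Z/K\mathbb Z$ that vanish at $r_0$ and satisfy the additive relations of $f$. If $\eta\in V$, then $f\pm\epsilon\eta$ are valid for small $\epsilon$, so $\eta$ is orthogonal to the face. Conversely, the face contains the solution given by each tight triple, with entries equal to $0$ omitted. So every vector orthogonal to the face lies in $V$. The affine hull of the face avoids the origin, and hence the face has dimension $K-2-\dim V$.

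Each $\eta\in V$ vanishes on $[0,r_0]$, satisfies $\eta(r_0-u)=-\eta(u)$, and is affine on $[K-z_1,K]$. The functions with these three properties form a space of dimension $N/2-z_1$. Those that are affine on every interval of Definition 2 form a subspace of dimension $n-1$. This subspace meets $V$ only in $0$, because $f$ is $\mathrm{CPL}_n$-extreme. Thus
$$\dim V\le N/2-z_1-(n-1)=\sum_{i=2}^n(z_i-1).$$

The function $f_n(u/z_1)$ is $\mathrm{CPL}_n$-extreme because $f_n$ is a vertex. To prove equality, we work with $f_n$ itself. Let $x$ be interior to a cell $i\not\equiv0,\pm1$. We claim that every tight triple $(x,y,y')$ contains $0$.

At least one of $y,y'$ is not an integer, say $y$. Moving $x$ and $y$ in opposite directions shows that their cells have the same slope. So $y$ is interior to cell $i$ or cell $-i$. The same holds for $y'$ unless it is an integer.

If $y$ lies in cell $-i$, then $y'\in(-1,1)$ modulo $2n+1$, which forces $y'=0$.

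If $y$ lies in cell $i$, the slack vanishes on the edge or triangle whose relative interior contains $(x,y)$. That edge or triangle contains the point $(i,i+1)$, so $f_n(i)+f_n(i+1)=f_n(2i+1)$. Take $2\le i\le 2n-1$. For odd $i$, the left side exceeds $1$ by (6). For $i=2t$, it equals $1-t/(n(n+1))$, which lies strictly between $n/(n+1)$ and $1$. The function $f_n$ takes no such values at integers. This proves the claim.

There are $n-1$ mirror pairs of such cells. After scaling by $z_1$, their interiors contain $(n-1)(z_1-1)$ disjoint pairs $\{x,r_0-x\}$ of integers. For each pair, the function equal to $1$ at $x$, to $-1$ at $r_0-x$ and to $0$ elsewhere lies in $V$. Hence $\dim V\ge(n-1)(z_1-1)$. □

In these examples, the ratio of the face dimension to $K$ tends to $(n+2)/(2n+1)$ as $z_1$ grows. For large $n$, $\mathrm{CPL}_n$-extremality alone thus guarantees only about half the dimension of a facet.

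### 4.2 Slopes for the infinite group problem

The upper bound is a counting consequence of Lemma 4.

**Theorem 10** *If $f\in\Pi(K,r_0)$ is extreme for the infinite group problem, then it has at most $K/4+4$ slopes. If it is also linear on $[0,r_0]$, then it has at most $N/4+5$ slopes.*

**Proof** The set $U_s$ of cells with slope $s$ is closed under mirrors. At most two cells are their own mirror, so at most two of the sets $U_s$ contain such a cell. Every other set $U_s$ with fewer than four cells is a single mirror pair.

Consider a set of this last kind. By Lemma 4, it contains the cells of an additive triangle. Let $i$ and $j$ be the first two cells of the triangle, and let $k$ be the mirror of the third. Then $i,j,k\in U_s$ and
$$i+j+k\equiv r_0-1\ \text{ or }\ r_0-2\pmod K.$$
If $i=j=k$, these two congruences have at most three solutions $i$ in total. Otherwise two of the three cells are mirrors of each other, and the remaining one is cell $0$ or cell $-1$. So at most five sets are of this kind.

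Any $S$ slopes therefore occupy at least $4S-3\cdot2-2\cdot5=4S-16$ cells. Applying this to all the slopes gives the first bound. Applying it to the slopes other than $1/r_0$, which occupy at most $N$ cells, gives the second. □

**Theorem 11** *Let $44\le r_0<K$. Among the functions in $\Pi(K,r_0)$ that are linear on $[0,r_0]$ and extreme for the infinite group problem, the largest number $S$ of slopes satisfies*
$$\frac N6-O(N^{3/4})\le S\le\frac N4+5 .$$

**Proof** For large $N$, the vertex of Theorem 8 is extreme by Lemma 4. For bounded $N$, the Gomory mixed integer cut suffices. The upper bound is Theorem 10. □

In terms of $n=\lceil N/2\rceil$, the maximum lies between $n/3-O(n^{3/4})$ and $n/2+5$, although a $\mathrm{CPL}_n$ function has room for $n+1$ slopes. Taking $r_0=44$ and using Theorem 10, we obtain the following.

**Corollary 12** *Let $K(k)$ be the least $K$ such that, for some $r_0$, the set $\Pi(K,r_0)$ contains a function that is extreme for the infinite group problem and has at least $k$ slopes. Then $4k-16\le K(k)\le6k+O(k^{3/4})$.* □

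Finally, we remove the restriction on $r_0$ at the cost of a factor two. For small $r_0$, we adapt the tilting of Aráoz, Evans, Gomory and Johnson [1].

**Corollary 13** *For all $1\le r_0<K$, some function in $\Pi(K,r_0)$ is extreme for the infinite group problem and has at least $K/12-O(K^{3/4})$ slopes.*

**Proof** We may assume that $K$ is large. The substitution $u\mapsto-u$ exchanges $r_0$ and $K-r_0$, so let $r_0\le K/2$. If $r_0\ge44$, we apply Theorem 11.

Otherwise write $N=2L+\rho$ with $\rho\in\{44,45\}$, and let $\bar f\in\Pi(L,\rho)$ be the vertex of Theorem 8. It has at least $K/12-O(K^{3/4})$ slopes. For real $\mu$, define
$$f^\mu(u)=\frac u{r_0}\ \ (0\le u\le r_0),\qquad f^\mu(-t)=(1-\mu)\frac tN+\mu\bar f(t)\ \ (0\le t\le N).$$
These functions satisfy the two equations of (1), and $f^0$ is the Gomory mixed integer cut. A tight triple of $f^0$ has representatives in $[0,r_0]$ with sum $r_0$, or representatives in $[-N,0]$ with sum $-N$. On these triples, $f^\mu$ has sum at least $1$ for all $\mu\ge0$. Hence $f^\mu\in\Pi(K,r_0)$ for small $\mu>0$. Let $\mu^*>0$ be the largest value with this property. It exists because the polytope is compact and $\bar f(L)=0\ne L/N$.

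Suppose that $f^{\mu^*}$ is the average of valid functions $f'$ and $f''$. By Theorem 1, $f'$ is bounded and satisfies the additive relations of $f^{\mu^*}$. In particular, it is linear on $[0,r_0]$. The function $\eta(t)=f'(-t)-tf'(-L)/L$ satisfies every additive relation of $\bar f$ whose three arguments lie in $[0,N]$. Since $\bar f(L)=0$ and $N\ge2L$, it extends to an $L$-periodic function that satisfies all additive relations of $\bar f$. By Lemma 4, $\eta$ is a multiple of $\bar f$.

As $f'(-N)=1$, we conclude that $f'=f^{\mu'}$ for some $\mu'\le\mu^*$. The same holds for $f''$, so both equal $f^{\mu^*}$. Thus $f^{\mu^*}$ is extreme. It has at least as many slopes as $\bar f$. □

## 5 Conclusion and future research directions

We showed that the largest number of slopes of a continuous extreme inequality with denominator $K$ is $\Theta(K)$, uniformly in the right-hand side. When the right-hand side may be chosen, $\mathrm{CPL}_n$ functions come asymptotically within a factor $3/2$ of the optimum. For the finite problem, we gave a tight lower bound on the face dimension of $\mathrm{CPL}_n$-extreme inequalities with integer interval lengths.

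We did not determine the leading constant, which lies between $1/6$ and $1/4$ for the best right-hand side. Our construction spends six cells on each slope: one in some $A_j$, two in $T_j$, and their mirrors. To approach $1/4$, almost every slope would have to occupy only four cells. We also do not know whether the loss of a factor two in Corollary 13 is necessary.

Our lower bounds are asymptotic, and we have not tried to improve the computational records of [12] for small $K$. Using the relations of Proposition 6 as a pattern in such searches is a natural next step.
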